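# Causal Identification for Functional Longitudinal Studies without Positivity or Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatments and covariates are recorded as curves, each can respond to the other at every instant. Ying (2025) proposed to identify the effect of a treatment regime in this setting, under positivity, as a limit of g-computation formulas on finer and finer grids. We prove that the grid weights, restricted to histories compatible with the regime and truncated, have a limit for every observed law and every regime. No positivity, dominating measure, intensity or semimartingale structure is assumed. We give a necessary and sufficient condition for the grid formula to converge to the counterfactual law. Under an exact form of coarsening at random, the limit is the absolutely continuous part of the counterfactual law. Positivity is then equivalent to one equation in the observed law, and its failure leaves explicit bounds, which are sharp for end-of-study outcomes. We also obtain a doubly robust formula whose bias has product form.

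## 1 Introduction

Bedside monitors and glucose sensors record a patient's state as a curve, and infusion pumps record the treatment in the same way. The feedback between the two curves can be abrupt. A pump may switch at the very moment a reading reaches an alarm level, and such a treatment has no intensity. If the pump always switches at the alarm, positivity fails as well.

Ying (2025) put forward an identification theory for general data of this kind. Time is cut into cells, the conditional law of the treatment in each cell is replaced by that of a regime $G$, and the mesh is sent to zero. The main result, Proposition 1 together with Theorems 1–3 of that paper, assumes approximate randomization, independent censoring, consistency and positivity. It asserts that the products converge in total variation to the counterfactual law. From this it derives g-computation, inverse probability weighting (IPW) and doubly robust formulas.

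We strengthen that result in four ways.

1. **Existence.** The limiting weight exists for every observed law and every regime (Theorem 1).
2. **Exact criterion.** We characterize when the grid formula converges to the counterfactual law (Theorem 2).
3. **No positivity.** Consistency and coarsening at random identify the whole part of the counterfactual law that is absolutely continuous with respect to the observed law (Theorem 3). The remaining mass gives sharp bounds (Corollary 1).
4. **Double robustness.** We compute the bias without assuming that a limit exists or commutes with expectation (Theorem 4).

Two parts of the earlier statement have to change. Its randomization assumption allows unmeasured confounding (Example 1), so we replace it. Also, convergence in total variation can fail in an unconfounded study with bounded weights (Example 2). The mode of convergence that holds in general is setwise convergence. Proposition 1 recovers total variation in the regular cases.

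Section 2 reviews earlier work. Section 3 contains the assumptions and results, Section 4 the examples, and Section 5 the open questions. Proofs are in the appendices.

## 2 Related Work

**Causal inference for non-functional longitudinal studies.** The g-formula is due to Robins (1986), and Gill and Robins (2004) conjectured a counting-process version. Martingale methods for such data were developed by Lok (2008), Røysland (2011) and Rytgaard et al. (2022). The strongest identification theorems we know are those of Ryalen et al. (2026) and Ohlendorff et al. (2026). They treat deterministic regimes for marked point processes with finitely many events. Both assume positivity and a regularity condition on the weight. We remove these restrictions. In return, our randomization assumption concerns all potential covariates, whereas theirs concerns only the outcome under one regime.

**Causal inference for functional longitudinal data.** Besides Ying (2025), Ying (2024) considers dynamic regimes under the same type of approximate randomization. Sun and Crawford (2022) allow semimartingale treatments and identify effects through a structural model. Our Assumption 2 is a process version of coarsening at random (Heitjan and Rubin, 1991; Gill et al., 1997).

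**Probabilistic tools.** Our trial laws satisfy the immersion property of Brémaud and Yor (1978). Compatible histories are defined by the exhaustion argument of Halmos and Savage (1949); see also Larsson et al. (2025) for absolute continuity with respect to a family of laws. Lemma 3 is a version of the natural decomposition of Graversen and Rao (1985) and Coquet et al. (2006), and we handle covariations much as the latter do. Lemma 6 adapts the multiplicative decomposition of Itô and Watanabe (1965) to two filtrations. Discrete compensators converge weakly in $L^1$ (Rao, 1969), but not always strongly (Dellacherie and Doléans-Dade, 1971). Example 2 is a causal instance of this. Our truncated limit is close to the biting limit of Brooks and Chacon (1980).

## 3 Proposed Method

### 3.1 Preparation

Consider a study on $[0,1]$.

- The treatment $A(t)$ and covariates $L(t)$ are càdlàg processes with values in Polish spaces. Bars denote histories, and $P$ is the law of $(\bar A,\bar L)$. The clock starts shortly before baseline, so all paths coincide near $0$.
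- Outcomes and death are components of $L$. Censoring is a component of $A$ that the regime sets to "uncensored". After death, we continue the treatment by an independent draw from the regime given its past.
- We write $\mathcal A_t=\sigma(\bar A(t))$, $\mathcal F_t=\sigma(\bar A(t),\bar L(t))$ and $\mathcal J_t=\mathcal F_t\vee\mathcal A_1$. Thus $\mathcal J_t$ knows the entire treatment plan. Martingale notions refer to the usual augmentations $\mathbb A,\mathbb F,\mathbb J$ under the law in question.
- The *likelihood ratio* of two laws along a filtration is the $[0,\infty]$-valued ratio of their càdlàg density processes with respect to their sum.
- A partition $\pi$ has points $0=t_0<\dots<t_K=1$ and cells $I_j=(t_{j-1},t_j]$. We put $\mathcal K_j=\mathcal F_{t_{j-1}}\vee\mathcal A_{t_j}$.

Limits in $\pi$ are taken as the mesh tends to zero, with interior points outside a countable set that depends only on the laws concerned. This set includes the times at which a filtration differs from its augmentation by more than null sets. There are countably many such times because $L^2$ is separable. Partitions need not be nested.

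Theorems 1–4 use only the filtrations, so a change of clock extends them to studies on $[0,\infty)$.

Let $U$, with values in a standard Borel space, be the subject's response type. The potential covariate paths are $\bar L_{\bar a}=\lambda(U,\bar a)$, where $\lambda$ is measurable. Let $P^F$ be the law of $(U,\bar A)$ and put $\mathcal H_t=\sigma(U)\vee\mathcal A_t$.

A regime is a probability $G$ on treatment paths; signed regimes follow by linearity. Let $R$ be the product of the law of $U$ and $G$. The *target law* $P_G$ is the law of $(\bar A,\lambda(U,\bar A))$ under $R$. For a function $\nu$ of the paths, the parameter of interest is
$$\psi=E_{P_G}\nu=\int E\,\nu(\bar a,\bar L_{\bar a})\,G(d\bar a).$$

### 3.2 Identification assumptions

**Assumption 1 (Consistency).** $\bar L=\lambda(U,\bar A)$, and $\bar L(t)$ is $\mathcal H_t$-measurable for each $t$.

The *propensity process* $\Pi$ is the likelihood ratio of $P^F$ to $R$ along $(\mathcal H_t)$. It compares the likelihood of the treatment received so far, given all potential outcomes, with its likelihood under $G$. It may take the values $0$ and $\infty$.

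**Assumption 2 (Predictable propensity).** For each $\eta>0$ there is a process $z_\eta$ on the observed path space, predictable for $(\mathcal F_t\vee\mathcal A_{t+\eta})_t$, that is $(P^F+R)$-indistinguishable from $\Pi$.

In words, the propensity at $t$ depends only on the covariates strictly before $t$ and the treatment up to just after $t$. The assumption holds in each of the following cases, whatever the covariate process.

- *Discrete time.* If each decision is independent of $U$ given the observed past, $\Pi$ is the usual product of one-step likelihood ratios.
- *Diffusive doses.* Let $G$ be Wiener measure and $dA=b\,dt+dB$, with $b$ bounded and $\mathbb F$-predictable and $B$ an $(\mathcal H_t)$-Brownian motion. Then $\Pi=\exp(\int b\,dA-\frac12\int b^2dt)$.
- *A single plan.* Let $G$ be a point mass and $C$ the time of departure from it. Then $\Pi(t)=P^F(C>t\mid U)$ before $C$, and $\Pi=\infty$ from $C$ on. It suffices that this conditional probability be a predictable function of the history under the plan. A deterministic dynamic rule reduces to this case by censoring at the first departure.

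By *positivity* we mean $P_G\ll P$. We assume it only where stated.

### 3.3 Identification formulas

We first construct the observed-data functional. This uses no counterfactuals.

**Definition 1 (Trial laws and compatible histories).** A law $Q$ of $(\bar A,\bar L)$ is a *trial law* if
$$Q(\bar A\in\cdot\mid\mathcal F_t)=G(\cdot\mid\bar A(t))$$
for all but countably many $t$. The *compatible set* $\Omega_t$ is the $P$-a.s. largest event in $\mathcal F_t$ such that $P(\cdot\cap\Omega_t)\ll Q$ on $\mathcal F_t$ for some trial law $Q$. A trial law *covers* $P$ if it has this property for $t=1$ and all but countably many $t$.

Countable mixtures of trial laws are trial laws, so $\Omega_t$ exists. For a single plan, $\Omega_t$ is the event that the subject has followed the plan up to $t$. If $P$ is dominated by a trial law, $\Omega_t$ is the whole space. Under Assumption 1, $P_G$ is a trial law.

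**Definition 2 (Grid weights).** Let $e_j$ be the density of
$$P(\bar A(t_j)\in\cdot\,,\ \Omega_{t_j}\mid\mathcal F_{t_{j-1}})$$
with respect to $G(\cdot\mid\bar A(t_{j-1}))$. This density always exists (Lemma 7). Set
$$W^\pi=\frac{\mathbf 1_{\Omega_1}}{\prod_je_j},\qquad 
P_\pi=W^\pi P=\prod_{j=1}^K G\big(d\bar a(t_j)\mid\bar a(t_{j-1})\big)\,\mathbf 1\{e_j>0\}\,P\big(d\bar l(t_j)\mid\mathcal K_j,\Omega_{t_j}\big).$$

The subprobability $P_\pi$ is the grid g-formula computed among subjects who are still compatible with the regime. Deleting $\Omega_{t_j}$ and the indicator gives the product $\widetilde P_\pi$ of Ying (2025, Appendix A).

**Theorem 1 (Existence of the limit).** For every $P$ and $G$ there is a $P$-a.s. unique $W\ge0$, with $E_PW\le1$, such that for every bounded measurable $\nu$,
$$\lim_{c\to\infty}\limsup_\pi\big|E_P[(W^\pi\wedge c)\nu]-E_P[W\nu]\big|=0.\tag{1}$$
If $E_PW=1$, then $P_\pi\to WP$ setwise, that is, $P_\pi(B)\to E_P[W;B]$ for every event $B$.

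Equation (8) gives $W$ explicitly. Neither the truncation nor the compatible sets can be omitted (Examples 2 and 3).

**Definition 3 (Balance).** Under a trial law $Q$, a *covariate martingale* is an $\mathbb F$-adapted $\mathbb J$-martingale. An $\mathbb F$-semimartingale $X$ is *balanced* if it is $\mathbb J$-predictable and $[X,N]^c=0$ for every covariate martingale $N$. Here $[X,N]^c$ is the continuous part of the quadratic covariation.

A balanced process neither jumps with, nor diffuses with, the new information in the covariates. Write $Z^Q$ for the likelihood ratio of $P$ to $Q$ along $(\mathcal F_t)$. Under $Q$ it is a finite nonnegative supermartingale.

**Theorem 2 (G-computation formula).** Let $Q$ be a trial law, for instance $P_G$.

(i) If $Q$ covers $P$ and $Z^Q$ is balanced under $Q$, then $W=1/Z^Q_1$ $P$-a.s.

(ii) $P_\pi\to Q$ setwise if and only if $Q\ll P$, $Q$ covers $P$, and $Z^Q$ is balanced under $Q$.

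**Theorem 3 (IPW formula without positivity).** Under Assumptions 1 and 2, $P_G$ covers $P$ and $Z^{P_G}=\Pi$ is balanced under $P_G$. Hence $W=1/\Pi(1)$, and
$$WP\ \text{ is the absolutely continuous part of }P_G\text{ with respect to }P.$$
Under positivity, $P_\pi\to P_G$ setwise and $\psi=E_P[W\nu]$ for every $P_G$-integrable $\nu$.

The next result returns to the original product and the original mode of convergence.

**Proposition 1.** Suppose Assumptions 1 and 2 and positivity hold.

(i) If $\Pi(t)=z(t,\omega,A(t))$, where $z$ is measurable for the product of the $(\mathcal F_t)$-predictable and Borel $\sigma$-fields, then $\|\widetilde P_\pi-P_\pi\|_{\rm TV}\to0$. This holds for any versions of the conditional laws in $\widetilde P_\pi$.

(ii) If, $P_G$-a.s., $\Pi$ jumps only at countably many times that are functions of $\bar A$, then $\|P_\pi-P_G\|_{\rm TV}\to0$.

For double robustness, let $\nu$ be bounded and put
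$$H_t=E_{P_G}[\nu\mid\mathcal J_t],\qquad W_t=1/\Pi(t).$$
A *working regression* is a bounded $\mathbb J$-adapted process $h$ with $h_1=\nu$. A *working weight* is $w=rW$, where, under $P_G$, the process $r$ is balanced and is the sum of a square-integrable $\mathbb F$-martingale and an $\mathbb F$-predictable process of integrable variation. For diffusive doses, any wrong bounded drift gives a working weight. In analogy with Bang and Robins (2005), define
$$\Xi_\pi(h,w)=\int h_0\,dG+\sum_jw_{t_j}\int(h_{t_j}-h_{t_{j-1}})(\bar a,\bar L)\,G\big(d\bar a\mid\bar A(t_j)\big).$$

**Theorem 4 (Doubly robust formula).** Under Assumptions 1 and 2 and positivity,
$$E_P\Xi_\pi(h,w)-\psi=\sum_jE_{P_G}\Big[(r_{t_j}-1)\big\{(h-H)_{t_j}-(h-H)_{t_{j-1}}\big\}\Big]+o(1).$$
The remainder does not depend on $h$, and it is zero when $r\equiv1$. In particular, $E_P\Xi_\pi\to\psi$ if either working process is correct.

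### 3.4 What the observed data distribution determines

Theorem 1 places no restriction on $P$, so the number $E_PW$ is defined for every study. It measures exactly how far positivity fails. The bounds below have the form of those of Manski (1990).

**Corollary 1.** Under Assumptions 1 and 2, positivity holds if and only if $E_PW=1$. For $0\le\nu\le1$,
$$E_P[W\nu]\ \le\ \psi\ \le\ E_P[W\nu]+1-E_PW.$$
Suppose $\nu$ is a coordinate of $L(1)$ with range $[0,1]$. Then every value in this interval is attained by a model that satisfies Assumptions 1 and 2 and has observed law $P$.

## 4 Examples

We use whichever time interval is convenient. There is no death or censoring.

**Example 1 (Approximate randomization does not identify).** Let $U$ be a fair bit and $L(t)=U\mathbf 1\{t\ge2\}$. Treatment starts with hazard $1+U$ during $[0,1]$, and $G$ is "never treat". Positivity holds.

Assumption 1 of Ying (2025) bounds the expected total variation distance between the laws of the counterfactuals given $(\mathcal F_t,\bar A(t+\eta))$ and given $\mathcal F_t$. It asks for a bound $\varepsilon(t,\eta)$ with $\int\varepsilon(t,\eta)\,dt\to0$. Here treatment starts within time $\eta$ with conditional probability at most $2\eta$, and never after time $1$. So a constant multiple of $(\eta\wedge1)e^{-t}$ will do.

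Yet the target mean of $L(2)$ is $1/2$, while every grid formula gives
$$P(U=1\mid\text{untreated})=\frac1{1+e}.$$
The same $P$ arises by randomizing $\bar A$ and then drawing $L(2)$ from its observed conditional law. That model has target $1/(1+e)$, so the target is not identified. Our Assumption 2 excludes the first model, in which $\Pi(t)=e^{-(1+U)t}$ for untreated subjects at $t\le1$.

**Example 2 (An alarm).** Let $U=\bar L$ be a Brownian motion on $[0,1]$, and let $S$ be its hitting time of $1$. With probability $1/2$ treatment starts at $S$; otherwise it never starts. Let $G$ be "never treat". Then $\Pi(t)=1-\frac12\mathbf 1\{t\ge S\}$ while untreated, and $\Pi=\infty$ afterwards. Both assumptions and positivity hold, and $W\le2$. Hence $\widetilde P_\pi=P_\pi\to P_G$ setwise.

Convergence in total variation fails along every sequence of partitions whose mesh tends to zero. To see this, put $q_j=P_G(S\in I_j\mid\mathcal F_{t_{j-1}})$. On $\{S\in I_j\}$, the density martingale of $P_\pi$ with respect to $P_G$ is multiplied at step $j$ by $1/(2-q_j)$. By Doob's inequality, convergence in total variation would force
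$$\sum_jE_{P_G}[1-q_j;\,S\in I_j]=\sum_jE_{P_G}[q_j(1-q_j)]\to0.$$

Let $\phi_t$ be the $N(0,t)$ density. On $\{S>t\}$, the distance $x=1-L(t)$ has density $\phi_t(x-1)-\phi_t(x+1)$. This is at least a constant times $x$ for $t\in[\frac12,1]$ and $x\in[0,2]$. So, for a cell of length $d$ in $[\frac12,1]$, the event that $S>t_{j-1}$ and $\sqrt d\le x\le2\sqrt d$ at $t_{j-1}$ has probability at least a constant times $d$. On this event $q_j$ is bounded away from $0$ and $1$. The sum is therefore bounded away from zero.

If treatment always starts at $S$, positivity fails and Theorem 3 gives $W=\mathbf 1\{S>1\}$. Each $P_\pi$ still has mass one, because $q_j<1$. Thus the truncation in (1) is necessary.

**Example 3 (Compatible sets are needed).** Let $U=\bar L$ be a Brownian motion on $[-1,0]$, constant afterwards. Treatment is zero until time $0$, and $G$ is Wiener measure on $[0,1]$. With probability $1/2$, $A(t)=L(-t)-L(0)$; otherwise $A$ is an independent Brownian motion.

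Let $B$ be the event that this identity holds for all small $t>0$. From time $0$ on, $\Pi=\infty$ on $B$ and $\Pi=1/2$ off $B$. Both assumptions and positivity hold, so $P_\pi\to P_G$ setwise. Now take a cell with $0<t_j<-t_{j-1}$. Then $B$ is independent of $\mathcal K_j$, so $\widetilde P_\pi(B)=1/2$, although $P_G(B)=0$.

## 5 Conclusion

Every observed law and regime determine a continuous-time inverse probability weight. Under coarsening at random, this weight recovers the part of the counterfactual law that the data support, and its mean shows how much is missing.

Several questions remain. Ying (2025, Theorem 4) also states that the observed laws in that paper's model are dense in total variation. We have not proved an analogue for Assumption 2. We do not know whether it can be weakened to a single-world condition when $G$ has no atoms. Finally, our results concern fully recorded paths at the population level, and we give no rates or estimators.

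## A Martingale Tools

In this appendix, expectations and martingales refer to a trial law $Q$. Processes and filtrations are constant after time $1$, and $X^T$ is $X$ stopped at $T$. Write
$$\Delta_jX=X_{t_j}-X_{t_{j-1}},\qquad E_j=E[\,\cdot\mid\mathcal J_{t_{j-1}}],$$
$$v_\pi(X)=\sum_jE(X_{t_j}-E_jX_{t_j})^2,\qquad \Phi_\pi(X)=\prod_j\frac{X_{t_j}}{E_jX_{t_j}},$$
with $0/0=0$. For $\mathbb J$-adapted $X$, the seminorm $v_\pi^{1/2}$ satisfies $v_\pi(X)\le E\sum_j(\Delta_jX)^2$.

We use the general theory of processes as in Jacod and Shiryaev (2003, Chapter I), including these facts.

- A local martingale is the sum of a locally bounded one and one of locally integrable variation.
- A càdlàg predictable process with bounded initial value is locally bounded.
- A nonnegative supermartingale that is positive at $t$ is bounded away from zero on $[0,t]$.
- For semimartingales, $\sum_j\Delta_jX\,\Delta_jN\to[X,N]_1$ in probability. Hence brackets do not depend on the filtration and are preserved by absolutely continuous changes of law.

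We also need three elementary observations.

**(F1)** $\mathcal F_t$ and $\mathcal A_1$ are conditionally independent given $\mathcal A_t$. For the augmented filtrations this holds at every $t$, by right limits. So $\mathbb A$-martingales are $\mathbb F$-martingales. Also, for $s\le t$ and integrable $\mathcal F_t$-measurable $\xi$,
$$E[\xi\mid\mathcal F_s\vee\mathcal A_1]=E[\xi\mid\mathcal F_s\vee\mathcal A_t].$$

**(F2)** A law $Q'\ll Q$ is a trial law if and only if its $\mathbb F$-density process $\rho$ is a covariate martingale. Indeed, the trial property of $Q'$ at $t$ says that $E[\rho_1uf]=E[\rho_tuf]$ for all bounded $\mathcal F_t$-measurable $u$ and bounded $\mathcal A_1$-measurable $f$.

**(F3)** In any filtration, let $\mu'\ll\mu$ have density process $\rho$. A predictable $\mu'$-evanescent set meets $\{\rho_->0\}$ in a $\mu$-evanescent set. Otherwise the section theorem gives a predictable time $S$ with graph in the intersection and $\mu'(S\le1)=E_\mu[\rho_{S-};S\le1]>0$.

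### A.1 The additive decomposition

Put
$$\delta_\pi(X,N)=\sum_j\Delta_jX\,\Delta_jN-\sum_s\Delta X_s\,\Delta N_s.$$
For $\mathbb F$-semimartingales, this tends to $[X,N]^c_1$ in probability.

**Lemma 1.** Let $N$ be a $\mathbb J$-semimartingale.

(a) If $X$ is càdlàg and $\mathbb J$-predictable with square-summable jumps, then $\int\Delta X\,dN=\sum\Delta X\,\Delta N$.

(b) If $m$ is a bounded $\mathbb A$-martingale, then $\delta_\pi(m,N)\to0$ in probability.

*Proof.* Part (a) is clear for the finitely many jumps exceeding $\varepsilon$ in size. Let $\varepsilon\to0$ and use dominated convergence for stochastic integrals. For (b), the path of $m$ is $\mathcal J_0$-measurable. So $\sum_j\Delta_jm\,\mathbf 1_{I_j}$ is a bounded $\mathbb J$-predictable integrand, and it tends pointwise to $\Delta m$. Apply dominated convergence and (a). ∎

Let $\mathcal S$ be the closed linear span, among square-integrable $\mathbb F$-martingales, of the processes $t\mapsto u(m_t-m_{t\wedge s})$. Here $u$ is bounded and $\mathcal F_s$-measurable, and $m$ is a bounded $\mathbb A$-martingale.

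**Lemma 2.**

(a) Each $M\in\mathcal S$ is balanced, satisfies $v_\pi(M)\to0$, and jumps only at countably many $\mathcal A_1$-measurable times.

(b) A balanced covariate martingale is constant.

(c) A square-integrable $\mathbb F$-martingale null at $0$ is the sum of an element of $\mathcal S$ and a covariate martingale. If it is balanced, it belongs to $\mathcal S$.

*Proof.* (a) A generator is $\mathbb J$-predictable and jumps only when $m$ does. It is balanced by Lemma 1(b), applied to $N$ stopped at each fixed time. Only a cell with $t_{j-1}<s<t_j$ contributes to its $v_\pi$. That contribution is at most $\|u\|_\infty^2E(m_{t_j}-m_s)^2$, which tends to zero.

These properties pass to $L^2$ limits. For predictability and jump times, take a subsequence converging uniformly a.s. For brackets, use the Kunita–Watanabe inequality. For $v_\pi$, use $v_\pi(M)\le EM_1^2$.

(b) A predictable martingale is continuous, so $[N,N]=[N,N]^c=0$.

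(c) If $N$ is orthogonal to $\mathcal S$, then $E[um_1(N_1-N_s)]=0$ for all $u,m,s$. Thus $E[N_1\mid\mathcal F_s\vee\mathcal A_1]=N_s$, and $N$ is a covariate martingale. The last claim follows from (a) and (b). ∎

**Lemma 3.** Let $Z\ge0$ be an $\mathbb F$-supermartingale with $Z_0=1$. Then $Z=N+X$ uniquely, where $X$ is balanced, $N_0=0$, and $N$ is a covariate martingale after localization by $\mathbb F$-stopping times. Moreover, there are $\mathbb F$-stopping times $\tau_n\uparrow\infty$ such that each $X^{\tau_n}$ has the form
$$1+M+V,\qquad M\in\mathcal S,\quad V\ \text{$\mathbb J$-predictable of integrable variation.}\tag{2}$$

*Proof.* Locally $Z=1+M'+V'$, with $M'$ a square-integrable martingale and $V'$ adapted of integrable variation. Split $M'$ by Lemma 2(c), and let $V$ be the $\mathbb J$-compensator of $V'$.

We check that $V$ is $\mathbb F$-adapted. Fix $t$. By (F1), martingales of the augmentation of $(\mathcal F_{s\wedge t}\vee\mathcal A_t)_s$ are $\mathbb J$-martingales. The compensator of $(V')^t$ in that filtration is therefore $V^t$, so $V_t$ is $\mathcal F_t$-measurable.

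Hence $V'-V$ is a covariate martingale and $V$ is balanced. Lemma 2(b) gives uniqueness, so the local decompositions fit together. ∎

### A.2 Grid products of balanced processes

**Lemma 4.** Let $X=X_0+M+V$ be $\mathbb J$-adapted, with $X_0$ constant. Suppose $M$ is square integrable, $v_\pi(M)\to0$, and $V$ is $\mathbb J$-predictable of integrable variation. Then, for each bounded $\mathbb J$-martingale $H$,
$$\sum_jE\big|E_j[X_{t_j}\Delta_jH]\big|\to0.$$

*Proof.* Since $E_j\Delta_jH=0$, Cauchy–Schwarz bounds the contribution of $M$ by $v_\pi(M)^{1/2}\|H_1\|_2$. Since $V$ is predictable,
$$E_j[V_{t_j}\Delta_jH]=E_j\int_{I_j}(H_{s-}-H_{t_{j-1}})\,dV_s.$$
For each $s$, the left endpoint of the cell containing $s$ tends to $s$ strictly from below. So the integrand tends to zero, and dominated convergence applies. ∎

**Lemma 5.** Let $Y\ge0$ be an $\mathbb F$-supermartingale with $Y_0=1$. Let $T$ be an $\mathbb F$-stopping time such that $Y^T$ is balanced. For each $\varepsilon>0$ there is an event $B\subset\{T>1,Y_1>0\}$, omitting probability at most $\varepsilon$ from that set, on which $Y_1$ and $1/Y_1$ are bounded. There are also variables $D^\pi\ge0$ such that:

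(a) $(\Phi_\pi(Y)-D^\pi)\mathbf 1_B\to0$ in probability;

(b) $\lim_{c\to\infty}\limsup_\pi E[D^\pi;D^\pi>c]=0$;

(c) $E[D^\pi\nu]\to E\nu$ for every bounded $\nu$.

*Proof.* **Step 1: localization.** By Lemma 3 we may decrease $T$, at an arbitrarily small cost in probability, so that $Y^T$ has the form (2).

Let $S_k$ be the first time that $Y^T\notin(1/k,k)$ or the variation of $V$ is at least $k$. This is the debut of a $\mathbb J$-predictable set, and by right continuity the set contains its debut. So $S_k$ is a $\mathbb J$-predictable time. Let $\sigma$ be the minimum of $T$ and a term of a sequence announcing $S_k$. For large $k$ and a late enough term, $B=\{\sigma>1\}$ is as required.

Now $1/k\le Y^\sigma\le k$, and $V^\sigma$ has variation at most $k$. On $\{\sigma\le1\}$, let $\sigma^\pi$ be the first grid point at or after $\sigma$. We have
$$\Delta_jM^\sigma=\mathbf 1\{\sigma>t_{j-1}\}\Delta_jM-\mathbf 1\{\sigma\in I_j\}(M_{t_j}-M_\sigma).$$
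Right continuity and Doob's inequality then give
$$v_\pi(M^\sigma)\le2v_\pi(M)+2E[(M_{\sigma^\pi}-M_\sigma)^2;\sigma\le1]\to0.\tag{3}$$
Define
$$1+\beta_j=\frac{Y^\sigma_{t_j}}{E_jY^\sigma_{t_j}},\qquad D_j=\prod_{i\le j}(1+\beta_i),\qquad D^\pi=D_K.$$
Then $(D_j)$ is a positive $(\mathcal J_{t_j})$-martingale with mean one.

**Step 2: proof of (a).** We have
$$E\sum_j\mathbf 1\{\sigma>t_{j-1}\}\big|E_jY_{t_j}-E_jY^\sigma_{t_j}\big|\le E\big[|Y_{\sigma^\pi}-Y_\sigma|;\sigma\le1\big].\tag{4}$$
The integrand on the right tends to zero a.s. Since $\sigma\le T$,
$$Y_{\sigma^\pi}\le\sup_tY^T_t+Y_{(T\wedge1)^\pi}.$$
The first term is integrable by (2). The second converges a.s. to $Y_{T\wedge1}$ and, by optional sampling, has no larger mean. It therefore converges in $L^1$. So (4) tends to zero.

On $B$,
$$\Phi_\pi(Y)=D^\pi\prod_j\frac{E_jY^\sigma_{t_j}}{E_jY_{t_j}}.$$
The numerators are at least $1/k$, so by (4) the product tends to one in probability on $B$. As $ED^\pi=1$, (a) follows.

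**Step 3: proof of (b).** Fix $c>1$ and let $\kappa=\min\{j:D_j>c\}$, with $\min\emptyset=\infty$. Using $(1+\beta)\log(1+\beta)\le\beta+\beta^2$,
$$\begin{aligned}
E[D_{\kappa\wedge K}\log D_{\kappa\wedge K}]
&\le\sum_jE[\mathbf 1\{j\le\kappa\}D_{j-1}\beta_j^2]\\
&\le2k^2c\,v_\pi(M^\sigma)+2k^2\sum_jE[D_{j-1}(\Delta_jV^\sigma)^2].
\end{aligned}$$
Because $D_{j-1}\le k^2D_j$, the last sum is at most $k^2E[D_K\sum_j(\Delta_jV^\sigma)^2]\le k^4$. With (3) and $x\log x\ge-1$, this gives
$$\limsup_\pi E[D_K;\kappa\le K]=\limsup_\pi E[D_\kappa;\kappa\le K]\le\frac{2k^6+1}{\log c}.\tag{5}$$
This implies (b).

**Step 4: proof of (c).** Let $H_t=E[\nu\mid\mathcal J_t]$. Telescoping gives
$$E[D_{\kappa\wedge K}\nu]-E\nu=\sum_jE\Big[\mathbf 1\{j\le\kappa\}\frac{D_{j-1}}{E_jY^\sigma_{t_j}}\,E_j[Y^\sigma_{t_j}\Delta_jH]\Big].$$
The coefficients are at most $ck$, so the sum tends to zero by (3) and Lemma 4. Replacing $D_{\kappa\wedge K}$ by $D_K$ costs at most $2\|\nu\|_\infty E[D_K;\kappa\le K]$. Let $c\to\infty$ in (5). ∎

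### A.3 Balancing by a change of trial law

Let $Z=N+X$ be as in Lemma 3, and put
$$\hat Z=Z-\Delta N=Z_-+\Delta X.$$
This process is $\mathbb J$-predictable. The jumps of $X$ are exhausted by $\mathbb J$-predictable times $S$, at which $\hat Z_S=E[Z_S\mid\mathcal J_{S-}]$. So $\hat Z\ge0$, and $Z=\Delta N=0$ wherever $\hat Z=0$.

For $n\ge2$ let $\zeta_n=\inf\{t:Z_t\le1/n\}$. On $\bigcup_n[0,\zeta_n]$ define the stochastic exponential
$$\Lambda=\mathcal E\Big(\int\frac{\mathbf 1\{\hat Z>0\}}{\hat Z}\,dN\Big),\qquad T_n=\zeta_n\wedge\inf\{t\le\zeta_n:\Lambda_t\ge n\}.\tag{6}$$

**Lemma 6.**

(a) $\Lambda$ is well defined, and it is positive wherever $Z$ is. Each $\Lambda^{T_n}$ is a nonnegative covariate martingale, and $\{T_n>t\}\uparrow\{Z_t>0\}$.

(b) Let $Q'\ll Q$ be a trial law whose density process $\rho$ equals $\Lambda$ on $[0,T_n]$. Then $(Z/\rho)^{T_n}$ is balanced under $Q'$.

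*Proof.* (a) On $(0,\zeta_n]$ we have $Z_-\ge1/n$. So $\hat Z<1/(2n)$ requires $\Delta X<-1/(2n)$, which happens finitely often. The integrand in (6) is at most $2n$ plus the running sum of its values at those times. That sum is càdlàg and predictable, so the integrand is $\mathbb J$-locally bounded.

As in Lemma 1(a), the integral equals
$$\int\frac{dN}{Z_-}-\sum\frac{\Delta X\,\Delta N}{Z_-\hat Z}\mathbf 1\{\hat Z>0\},$$
so it is $\mathbb F$-adapted. Furthermore,
$$\Lambda=\Lambda_-Z/\hat Z\ \text{ where }\hat Z>0,\qquad\Lambda=\Lambda_-\ \text{ where }\hat Z=0.\tag{7}$$
Thus $\Lambda\ge0$, and it can vanish only when $Z$ does. The nonnegative $\mathbb J$-local martingale $\Lambda^{T_n}$ is dominated by the integrable variable $n+\Lambda_{T_n\wedge1}$, so it is a martingale. Finally, on $\{Z_t>0\}$, both $1/Z$ and $\Lambda$ have bounded paths on $[0,t]$. This gives the last claim.

(b) Work under $Q'$ on $[0,T_n]$, where $\Lambda$ and $\Lambda_-$ are positive. By (7), $Y=Z/\Lambda$ equals $\hat Z/\Lambda_-$, which is $\mathbb J$-predictable.

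Let $N'$ be a covariate martingale under $Q$. Then $[Z,N']^c=[N,N']^c$. Since $\hat Z=Z_-$ outside countably many times, we also have $d[\Lambda,N']^c=(\Lambda_-/Z_-)\,d[N,N']^c$. Itô's formula gives
$$d[Y,N']^c=\frac{d[Z,N']^c}{\Lambda_-}-\frac{Z_-\,d[\Lambda,N']^c}{\Lambda_-^2}=0.$$
By Bayes' rule, every covariate martingale under $Q'$ has the form $N'/\rho$. The display applies to both $N'$ and $\rho$, so $[Y,N'/\rho]^c=0$. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Lemma 7.** A covering trial law exists. For any such law $Q$, with $Z=Z^Q$, the densities $e_j$ exist and $P_\pi=\Phi_\pi(Z)\,Q$.

*Proof.* Trial laws exist, for example the product of $G$ and any law of $\bar L$. Let $\Omega_t^Q$ be the largest event on which $P\ll Q$ on $\mathcal F_t$. It decreases in $t$, and hence so does $\Omega_t$.

Mix trial laws that realize $\Omega_t$ at the rational times. For the mixture $Q$ we have $\Omega_t^Q\subset\Omega_t$, with equality at rational $t$. By monotonicity, equality holds at every continuity point of $t\mapsto P(\Omega_t)$. So $Q$ covers $P$.

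For any covering $Q$, we have $P(\cdot\cap\Omega_{t_j})=Z_{t_j}Q$ on $\mathcal F_{t_j}$. By (F1), $E_jZ_{t_j}=E_Q[Z_{t_j}\mid\mathcal K_j]$, and this vanishes where $Z_{t_{j-1}}$ does. For $B\in\mathcal K_j$, the trial property gives
$$P(B\cap\Omega_{t_j})=E_Q[\mathbf 1_BE_jZ_{t_j}]
=E_P\Big[\mathbf 1_{\Omega_{t_{j-1}}}\int\mathbf 1_B\frac{E_jZ_{t_j}}{Z_{t_{j-1}}}\,G\big(d\bar a\mid\bar A(t_{j-1})\big)\Big].$$
Thus $e_j=E_jZ_{t_j}/Z_{t_{j-1}}$ on $\Omega_{t_{j-1}}$. Multiplying $1/\prod_je_j$ by $Z_1$ gives $\Phi_\pi(Z)$. ∎

Fix a covering $Q$, apply (6) to $Z=Z^Q$, and define
$$W=\mathbf 1_{\Omega_1}\,\Lambda_1/Z_1.\tag{8}$$
By Lemma 6 and (F2), $Q_n=\Lambda_{T_n\wedge1}Q$ is a covering trial law. Its likelihood ratio is $Y=Z/\Lambda^{T_n}$, and $Y^{T_n}$ is balanced under $Q_n$. Also $WP=Q_n$ on $\{T_n>1\}$, so $E_PW\le1$.

Apply Lemma 5 under $Q_n$, with $T=T_n$. By taking $n$ large and then $\varepsilon$ small, we can make $P(\Omega_1\setminus B)$ arbitrarily small. For $0\le\nu\le1$, Lemma 7 and Lemma 5(a) give
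$$E_P[(W^\pi\wedge c)\nu;B]=E_{Q_n}[(\Phi_\pi(Y)\wedge cY_1)\nu;B]=E_{Q_n}[(D^\pi\wedge cY_1)\nu;B]+o(1).$$
By Lemma 5(c),
$$E_{Q_n}[D^\pi\nu;B]\to E_{Q_n}[\nu;B]=E_P[W\nu;B].$$
Therefore, for each $c$,
$$\limsup_\pi E_P[(W^\pi\wedge c)\nu]\le E_P[W\nu]+cP(\Omega_1\setminus B).$$
Since $1/Y_1$ is bounded on $B$, Lemma 5(b) also gives
$$\lim_{c\to\infty}\liminf_\pi E_P[(W^\pi\wedge c)\nu]\ge E_P[W\nu;B].$$
Letting $P(\Omega_1\setminus B)\to0$ in both inequalities proves (1). Equation (1) determines $W$, so (8) does not depend on the choice of $Q$.

Finally, (1) implies $\liminf_\pi P_\pi(F)\ge E_P[W;F]$ for every event $F$. If $E_PW=1$, apply this to $F$ and to its complement. Since $P_\pi$ has mass at most one, setwise convergence follows. ∎

### B.2 Proof of Theorem 2

(i) Use the given $Q$ in (8). Uniqueness in Lemma 3 gives $N=0$, so $\Lambda=1$. Off $\Omega_1$ we have $Z_1^Q=\infty$ $P$-a.s. Hence $W=1/Z_1^Q$.

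(ii) Under the three conditions, (i) gives $WP=Q$, and Theorem 1 applies.

Conversely, suppose $P_\pi\to Q$ setwise. By the Vitali–Hahn–Saks theorem, $(W^\pi)$ is uniformly integrable along any sequence of partitions with mesh tending to zero. Then (1) gives $Q=WP$, so $Q\ll P$.

Carry out the construction of B.1 from a covering law $Q^0$, with $Z=Z^{Q^0}$. The probabilities $Q_n$ and $Q$ agree on $\{T_n>1\}$, and $Q(T_n>1)\to1$. So $Q_n\to Q$ in total variation. The density process $\rho$ of $Q$ with respect to $Q^0$ therefore equals $\Lambda$ on each $[0,T_n]$.

In particular, $\rho>0$ wherever $Z>0$, so $Q$ covers $P$. By Lemma 6(b), $Z^Q=Z/\rho$ is balanced under $Q$ up to each $T_n$. Since $T_n>1$ eventually $Q$-a.s., it is balanced. ∎

### B.3 Proof of Theorem 3

Write $Q=P_G$ and $Z=Z^Q$.

**Step 1: $Z=\Pi$.** The variable $\Pi(t)/(1+\Pi(t))$ is the density of $P^F$ with respect to $P^F+R$ on $\mathcal H_{t+}$. By Assumption 2 it has an $\mathcal F_{t+\eta}$-measurable version for each $\eta$, and hence an $\mathcal F_{t+}$-measurable one. So it is also the density on $\mathcal F_{t+}\subset\mathcal H_{t+}$. Thus $Z$, $\Pi$ and each $z_\eta$ are indistinguishable. In particular, $Z$ is $\mathbb J$-predictable.

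**Step 2: balance.** We show that, under $Q$,
$$[Z,N]^c=0\quad\text{for every $\mathbb F$-adapted $\mathbb J$-supermartingale }N.\tag{9}$$
Work under $R$, where $\Pi$ is an $(\mathcal H_{t+})$-supermartingale. Outside an event of arbitrarily small probability, $\Pi=M+V$, with $M$ a square-integrable $(\mathcal H_{t+})$-martingale and $V$ of finite variation. Pathwise dominated convergence gives $\delta_\pi(V,N)\to0$.

Because $R$ is a product measure, $M_1$ is approximated in $L^2$ by finite sums $\sum_iu_i(U)f_i(\bar A)$ with bounded factors. The martingale of such a sum is $\sum_iu_i(U)m^i$, where $m^i$ is the $\mathbb A$-martingale of $f_i$. Since $\delta_\pi$ is linear path by path, Lemma 1(b) gives
$$\delta_\pi\Big(\sum_iu_i(U)m^i,N\Big)=\sum_iu_i(U)\,\delta_\pi(m^i,N)\to0.$$
For the remainder martingale $M'$, Cauchy–Schwarz gives
$$|\delta_\pi(M',N)|\le\Big(\sum_j(\Delta_jM')^2\sum_j(\Delta_jN)^2\Big)^{1/2}+\big([M',M']_1[N,N]_1\big)^{1/2}.$$
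Both factors involving $M'$ have mean at most $E_R(M'_1)^2$, which is arbitrarily small. The factors involving $N$ are bounded in probability. Hence $\delta_\pi(Z,N)\to0$ in probability. Stopping $N$ at each fixed time proves (9). So $Z$ is balanced.

**Step 3: an inequality.** Choose a covering trial law $Q^0$. After mixing it with $Q$, we may assume $Q\le2Q^0$. Let $\rho$ be the density process of $Q$ with respect to $Q^0$, and put $Z^0=Z^{Q^0}$. By (F2), $\rho$ is also the $\mathbb J$-density process. So $\theta=1/\rho$ is a positive $\mathbb F$-adapted $\mathbb J$-supermartingale under $Q$.

Integration by parts, (9) and Lemma 1(a) give, under $Q$,
$$Z\theta=1+\int\theta_-\,dZ+\int Z\,d\theta.$$
The first integral is an $\mathbb F$-local supermartingale, and the second is a $\mathbb J$-local supermartingale. Stop at $\mathbb F$-stopping times that make the first a supermartingale with integrable supremum. As $Z\theta\ge0$, the second is then bounded below by an integrable variable, so it too is a supermartingale. Removing the localization by Fatou's lemma, we obtain for every $\mathbb F$-stopping time $\sigma\le1$,
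$$E_{Q^0}[Z^0_\sigma/\rho_\sigma;\ \rho_\sigma>0]=E_Q[Z_\sigma\theta_\sigma]\le1.\tag{10}$$

**Step 4: $Q$ covers $P$.** Let $\zeta$ be the first zero of $\rho$. It suffices to show that, for each $t$, the event
$$B=\{\zeta\le t,\ Z^0_t>0\}$$
is $Q^0$-null. Let $p$ and $q$ be the density processes of $P$ and $Q$ with respect to $P+Q^0$. We take $\zeta$ to be the first zero of $q$, which defines it $P$-a.s. as well.

Under $P$ we have $z_\eta(\zeta)=p_\zeta/q_\zeta=\infty$ on $\{\zeta\le1\}$. So the event $\{\zeta\le t,\ z_\eta(\zeta)<\infty\}$ is $P$-null. It belongs to the augmented $\mathcal F_{t+\eta}$, so $p_{t+\eta}=0$ on it, $Q^0$-a.s. On $B$ we have $p_t>0$, and by right continuity $p_{t+1/i}>0$ for some $i$. Hence, $Q^0$-a.s. on $B$, $z_{1/i}(\zeta)=\infty$ for some $i$.

The sets $\{z_{1/i}=\infty\}$ are $\mathbb J$-predictable and $Q$-evanescent. By (F3), $\rho_{\zeta-}=0$ a.s. on $B$. So the times $\sigma_k=\inf\{s:\rho_s\le1/k\}\wedge1$ satisfy $\sigma_k<\zeta$ on $B$, and there
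$$Z^0_{\sigma_k}/\rho_{\sigma_k}\ \ge\ k\inf_{s\le t}Z^0_s\ \to\ \infty.$$
Fatou's lemma and (10) give $Q^0(B)=0$.

The remaining claims follow from Theorem 2. ∎

### B.4 Proof of Proposition 1

Write $Q=P_G$.

(i) Under $P$, $W_t=1/\Pi(t)$ is the density process of $Q$. Let $C$ be its first zero. By Theorem 3, $\Omega_{t_j}=\{C>t_j\}$. Comparing the kernels cell by cell gives
$$\widetilde P_\pi\ \ge\ \prod_j\big(1-P(C\in I_j\mid\mathcal K_j)\big)\,W^\pi P.$$
The left side is a probability. By (1), the $W^\pi$ are asymptotically uniformly integrable, with mean tending to one. It therefore suffices to prove
$$\sum_jP(C\in I_j\mid\mathcal K_j)\to0\quad\text{in $P$-probability on }\{C>1\}.\tag{11}$$

*Locating $C$.* Let $(\mathcal A_{t+})$-stopping times $S_k$ exhaust the jumps of $A$. Let $V^k$ be the $(\mathcal A_{t+})$-compensator of $\mathbf 1\{S_k\le t\}$ under $G$. By (F1) it is also the $\mathbb F$-compensator under $Q$. Put
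$$\Theta=\bigcup_k\{\Delta V^k>0\},\qquad\Gamma=\{(t,\omega):z(t,\omega,A(t-))=\infty\}\setminus\Theta.$$
The predictable set $\Gamma$ lies $Q$-a.s. in the graphs of the $S_k$. Its sections are thus countable and avoid the jumps of $V^k$, so
$$Q\big((S_k,\omega)\in\Gamma\big)=E_Q\int\mathbf 1_\Gamma\,dV^k=0.$$
Hence $\Gamma$ is $Q$-evanescent. Enlarge the list $(S_k)$ so that it also exhausts $\Theta$. By (F3), $C$ equals some $S_k$, $P$-a.s. on $\{C\le1,\ W_{C-}>0\}$.

*Detecting $C$.* The event $F_k=\{S_k\le1,\ z(S_k,\omega,A(S_k))=\infty\}$ equals $\{C\le S_k\le1\}$ $P$-a.s. There are events $F^\pi_{kj}\in\mathcal K_j$, contained in $\{S_k\in I_j\}$, such that
$$P\Big(F_k\,\triangle\,\bigcup_jF^\pi_{kj}\Big)\to0.$$
To see this, first replace $\{z=\infty\}$ by a generator $(s,1]\times F\times F'$ with $F\in\mathcal F_s$. Then take $\{S_k\in I_j,\ A(S_k)\in F'\}\cap F$ if $t_{j-1}\ge s$, and the empty set otherwise. The sets admitting such approximations form a $\sigma$-field, which proves the claim.

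Now put
$$B_j=\{W_{t_{j-1}}<\varepsilon\}\cup\bigcup_{k\le m}F^\pi_{kj}\ \in\ \mathcal K_j.$$
Then
$$\limsup_\pi E_P\sum_j\mathbf 1_{B_j^c}P(C\in I_j\mid\mathcal K_j)\le P\big(C\le1,\ W_{C-}>0,\ C\notin\{S_1,\dots,S_m\}\big),$$
$$\limsup_\pi P\Big(\{C>1\}\cap\bigcup_jB_j\Big)\le P\big(C>1,\ \inf_tW_t<\varepsilon\big).$$
Both bounds vanish as $m\to\infty$ and $\varepsilon\to0$. This proves (11).

(ii) Follow the proof of Lemma 5 with $Y=\Pi$. By Lemma 2(a), $V^\sigma$ jumps only at countably many $\mathcal J_0$-measurable times. We claim that $v_\pi(V^\sigma)\to0$.

The bound $v_\pi(X)\le E\sum_j(\Delta_jX)^2$ handles the continuous part. It also makes the contribution of all but finitely many jumps uniformly small. A single jump $\xi$ at a $\mathcal J_0$-measurable time $S$ is bounded and $\mathcal J_{S-}$-measurable. Its contribution is
$$\sum_jE_Q[(\xi-E_j\xi)^2;\ S\in I_j].$$
This tends to zero, because the $\mathbb J$-martingale of $\xi$ has left limit $\xi$ at the predictable time $S$.

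With (3), we get $v_\pi(Y^\sigma)\to0$. Take $c=2$ in the definition of $\kappa$. Then
$$E_Q(D_{\kappa\wedge K}-1)^2\le4k^2v_\pi(Y^\sigma)\to0.$$
So $Q(\kappa\le K)\to0$ and $D^\pi\to1$ in probability. By Lemma 5(a) and positivity, $dP_\pi/dQ=\Phi_\pi(\Pi)\to1$ in $Q$-probability. These densities have mean at most one, so they converge in $L^1(Q)$. ∎

### B.5 Proof of Theorem 4

Write $Q=P_G$. The integral in the $j$th term of $\Xi_\pi$ is $E_Q[\Delta_jh\mid\mathcal F_{t_j}]$, and $W_{t_j}$ is the density of $Q$ on $\mathcal F_{t_j}$. So that term has $P$-mean $E_Q[r_{t_j}\Delta_jh]$. Also $\psi=\int h_0\,dG+\sum_jE_Q\Delta_jh$. Subtracting, and using $E_Q\Delta_jH=0$,
$$E_P\Xi_\pi-\psi=\sum_jE_Q[(r_{t_j}-1)\Delta_j(h-H)]+\sum_jE_Q[r_{t_j}\Delta_jH].$$
The predictable part of $r$ is balanced, and hence so is its martingale part. By Lemma 2(c), that martingale, less its initial value, lies in $\mathcal S$. Lemmas 2(a) and 4 show that the last sum tends to zero. It is exactly zero when $r\equiv1$. ∎

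### B.6 Proof of Corollary 1

By Theorem 3, the singular part of $P_G$ has mass $1-E_PW=R(\Pi(1)=0)$. This gives the positivity criterion and the bounds.

For sharpness, fix $y\in[0,1]$. On a Borel version of $\{\Pi(1)=0\}$, redefine the time-$1$ outcome coordinate of $\lambda$ to be $y$. This event is $P^F$-null, so $P$ is unchanged. The laws $P^F$ and $R$, and hence $\Pi$, are also unchanged. Assumption 1 still holds because only the value at time $1$ was altered. Assumption 2 still holds because $z_\eta$ does not depend on $L(1)$. The new target is $E_P[W\nu]+y(1-E_PW)$. ∎
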